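# Impulsive control of portfolios: tightness in place of moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maximize a discounted, non-negative, continuous reward from holding and consuming a long-only portfolio in a Feller market, under continuous transaction costs bounded away from zero. We assume that transactions cannot accumulate in finite time, which is true for all semimartingale prices. A Markovian optimal strategy is shown to exist if the reward earned outside large compact sets is small uniformly over strategies. This tightness condition is also necessary if the problem is to remain solvable whenever the rewards are multiplied by a bounded continuous weight. Under its locally uniform version the value function is upper semicontinuous and solves the Bellman equation uniquely in its growth class. It is continuous under an additional condition on costs and rewards. Tightness replaces the bank account and both moment assumptions in the theorem of Palczewski and Stettner. It covers a stochastic volatility model in which the stock price has no finite moment of order greater than one.

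Keywords: Feller process, impulsive control, Bellman equation, fixed transaction costs, tightness

## 1. Introduction

Let $Z(t)=(S(t),X(t))$ be a time homogeneous Markov process with càdlàg paths in the locally compact space $(0,\infty)^d\times\mathbb R^m$. Its components are asset prices and economic factors. We assume the Feller property: the semigroup preserves the continuous functions vanishing at infinity. The filtration $(\mathcal F_t)$ is right continuous and is completed under each initial law. Thus $Z$ is strong Markov and quasi-left-continuous.

A state $y=(\eta,z)=(\eta,s,x)\in E:=[0,\infty)^d\times(0,\infty)^d\times\mathbb R^m$ records also the numbers $\eta$ of shares held. A change from $\eta$ to $\xi$ costs $c(\eta,\xi,s)$, where $c$ is continuous and $c\ge K>0$. The amount left for consumption and the set of feasible changes are
$$h(y,\xi)=(\eta-\xi)\cdot s-c(\eta,\xi,s),\qquad \Gamma(y)=\{\xi\in[0,\infty)^d:\ h(y,\xi)\ge0\}.$$
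A strategy $\Pi\in\mathcal A(y)$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ and $\mathcal F_{\tau_k}$-measurable portfolios $N_k$, with $N_0=\eta$. We put
$$Y_k^-=(N_{k-1},Z(\tau_k)),\qquad Y_k=(N_k,Z(\tau_k)),\qquad C_k=h(Y_k^-,N_k),$$
and require $N_k\in\Gamma(Y_k^-)$ on $\{\tau_k<\infty\}$ for $k\ge1$. The state is $Y(t)=(N_k,Z(t))$ on $[\tau_k,\tau_{k+1})$, and $Y(t)=(0,Z(t))$ for $t\ge\lim_k\tau_k$.

Let $\alpha>0$. Let $F\ge0$ be continuous on $E$ and let $G\ge0$ be continuous on the graph of $\Gamma$. The reward functional and the value function are
$$J(\Pi)=\mathbb E^y\Big\{\int_0^\infty e^{-\alpha t}F(Y(t))\,dt+\sum_{k\ge1}e^{-\alpha\tau_k}G(Y_k^-,N_k)\Big\},\qquad v(y)=\sup_{\Pi\in\mathcal A(y)}J(\Pi).$$
Terms discounted over an infinite time equal zero.

This is the problem of Palczewski and Stettner [16], where $G$ depends only on $C_k$ and the cost satisfies further structural conditions. Their standing assumption implies the following one ([16], Lemma 2.2).

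**Assumption NE.** For every $y\in E$ and $\Pi\in\mathcal A(y)$ we have $\tau_k\to\infty$ a.s.

Their main result, Theorem 5.1, gives an optimal strategy under three more hypotheses:

- NUM: the price $S^1$ is non-decreasing.
- NFL1: some moment of the wealth of order greater than one grows at an exponential rate smaller than $\alpha$, uniformly in $\Pi$ and locally uniformly in $y$.
- NFL2: near each point, for some $\kappa>1$, the value function for the rewards $F^\kappa,G^\kappa$ is bounded.

We replace all three by one weaker condition. Put
$$|y|=\sum_i\eta^i+\sum_i|\log s^i|+\|x\|,\qquad D_j=\{|y|\le j\},\qquad \varphi_j(y)=1\wedge(|y|-j)^+ .$$
For a continuous $\varphi\ge0$ on $E$, let $J_\varphi$ and $v_\varphi$ correspond to the rewards $\varphi(y)F(y)$ and $\varphi(y)G(y,\xi)$. Write $r_j=v_{\varphi_j}$. The problem is **tight at** $y$ if $r_j(y)\to0$.

**Assumption T.** $r_j\to0$ uniformly on compact sets.

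Under NE we prove that tightness at $y$ yields a Markovian optimal strategy, and that T yields upper semicontinuity of $v$ and uniqueness for the Bellman equation in the growth class of $v$. There are converses (Theorems 5.1 and 5.2). Any hypothesis which gives finite, attained values and passes to smaller rewards, as NUM, NFL1 and NFL2 do, implies tightness. Necessity for a single pair $(F,G)$ is not claimed. For the costs of [16], NE cannot be dropped either (Proposition 5.4).

Continuity of $v$ is also asserted in [16], but it can fail under the hypotheses stated there (Remark 3.4). We prove it under an additional Assumption C.

Portfolio problems with fixed costs are usually treated for diffusions through quasi-variational inequalities; see [9], [13] and, more recently, [1], [4], [5]. Christensen [6] considers general Markov processes. His existence theorem takes semicontinuity, admissibility of the candidate strategy and a transversality condition as hypotheses. For absorbing decision processes in discrete time, Dufour and Prieto-Rumeau [8] show that a uniform tail condition is equivalent to compactness of the set of occupation measures.

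We follow [16] in iterating stopping problems and truncating rewards. The main new step is Proposition 4.1: NE holds automatically in a uniform way, so no estimate of the wealth is needed. The converses use Simons' inequality [18]. Deducing compactness from attainment of suprema is the idea of James' theorem, applied to risk measures in [11].

## 2. Preliminary results

Let $Y^\circ(t)=(\eta,Z(t))$ be the state without transactions. It is a Feller process on $E$. Define
$$R_\tau(f,g)=\int_0^\tau e^{-\alpha t}f(Y^\circ(t))\,dt+e^{-\alpha\tau}g(Y^\circ(\tau)),\qquad \mathcal S(f,g)(y)=\sup_\tau\mathbb E^yR_\tau(f,g).$$
We use two classical facts; see [15], [19] and Lemma 6.8 in [16].

**LEMMA 2.1.** (a) For a compact $B\subseteq E$ and $T,\epsilon>0$ there is a compact set which, for each $y\in B$, contains $Y^\circ([0,T])$ with $\mathbb P^y$-probability at least $1-\epsilon$.

(b) If $f,g$ are bounded and continuous, then $w=\mathcal S(f,g)$ is continuous and $R_t(f,w)$ is a supermartingale.

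In case (b), for stopping times $\sigma\le\tau$ and an $\mathcal F_\sigma$-measurable portfolio $\xi$,
$$\mathbb E^y\Big\{\int_\sigma^\tau e^{-\alpha t}f(\xi,Z(t))\,dt+e^{-\alpha\tau}w(\xi,Z(\tau))\Big|\mathcal F_\sigma\Big\}\le e^{-\alpha\sigma}w(\xi,Z(\sigma)).\tag{1}$$
This is optional sampling for countably valued $\xi$, and the general case follows by approximation.

We need an extension to upper semicontinuous (u.s.c.) rewards. Such results are known ([2], [10]), and the compactness argument below is a form of that of Baxter and Chacon [3]. We prove the versions we use.

Call $(f,g)$ **regular at** $y$ if there are bounded continuous $f_j$ and bounded u.s.c. $g_j$ with
$$\sup_\tau\mathbb E^y|R_\tau(f,g)-R_\tau(f_j,g_j)|\to0 .$$
For such a pair $\Phi(\tau)=\mathbb E^yR_\tau(f,g)$ is bounded.

**LEMMA 2.2.** Fix $y\in E$.

(a) If stopping times $\sigma_n$ converge a.s. to $\sigma$, then $\limsup_n\Phi(\sigma_n)\le\Phi(\sigma)$ for every regular pair.

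(b) For any stopping times $\tau_n$ there is a jointly measurable family of stopping times $(\sigma_u)_{u\in(0,1)}$ such that $\liminf_n\Phi(\tau_n)\le\int_0^1\Phi(\sigma_u)\,du$ for every regular pair.

*Proof.* (a) The stopping times $\sigma_n'=\inf_{i\ge n}\sigma_i$ increase to $\sigma$. Hence $Z(\sigma_n')\to Z(\sigma)$ a.s. on $\{\sigma<\infty\}$. If $Z$ jumps at $\sigma$, this forces $\sigma_n\ge\sigma$ for large $n$. So in every case $Z(\sigma_n)\to Z(\sigma)$ a.s. on $\{\sigma<\infty\}$. Fatou's lemma gives the claim for $(f_j,g_j)$, and it passes to the uniform limit.

(b) Let $\nu$ be a probability measure on the non-negative rationals which charges each of them. Apply Mazur's lemma in $L^2(\mathbb P^y\otimes\nu)$ and take a subsequence. We get finite convex combinations
$$A^n(t)=\sum_{i\ge n}\lambda^n_i1_{\{\tau_i\le t\}}$$
which converge a.s. for all rational $t$. The corresponding probability measures on $[0,\infty]$ converge weakly a.s. Their quantiles $\sigma_u^n=\inf\{t:A^n(t)\ge u\}$ are stopping times, and a.s. they converge for all but countably many $u$.

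Put $\sigma_u=\liminf_n\sigma_u^n$. By Fubini's theorem, $\sigma_u^n\to\sigma_u$ a.s. for almost every $u$, and
$$\sum_i\lambda_i^n\Phi(\tau_i)=\int_0^1\Phi(\sigma_u^n)\,du .$$
Now use (a) and Fatou's lemma. ■

Let $\mathcal U$ be the class of limits, possibly infinite, of non-decreasing sequences of bounded u.s.c. functions on $E$. It is closed under non-decreasing limits. Let $\mathcal U_+$ consist of its non-negative members. This class contains all non-negative u.s.c. functions and all non-negative lower semicontinuous (l.s.c.) functions.

**PROPOSITION 2.3.** Let $f\ge0$ be continuous.

(a) If $f$ is bounded and $g_n\downarrow g$ are bounded u.s.c. functions, then $\mathcal S(f,g_n)\downarrow\mathcal S(f,g)$. Moreover, $\mathcal S(f,g)$ is u.s.c.

(b) If $g\in\mathcal U$, then $w=\mathcal S(f,g)$ belongs to $\mathcal U_+$ and satisfies (1).

(c) If $g\in\mathcal U$ and $(f,g)$ is regular at $y$, then $\theta=\inf\{t\ge0:\ w(Y^\circ(t))=g(Y^\circ(t))\}$ is optimal at $y$. Furthermore, $w=g$ at $Y^\circ(\theta)$ a.s. on $\{\theta<\infty\}$.

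*Proof.* (a) Let $\tau_n$ be $1/n$-optimal for $g_n$ at $y$. By monotonicity and Lemma 2.2(b), for every $k$,
$$\lim_n\mathcal S(f,g_n)(y)\le\liminf_n\mathbb E^yR_{\tau_n}(f,g_k)\le\int_0^1\mathbb E^yR_{\sigma_u}(f,g_k)\,du .$$
As $k\to\infty$, the right side tends to a number not exceeding $\mathcal S(f,g)(y)$. This proves the convergence. Choosing continuous $g_n$, we see that $\mathcal S(f,g)$ is u.s.c. and satisfies (1).

(b) If bounded u.s.c. functions $g_n$ increase to $g$, then $\mathcal S(f\wedge n,g_n)\uparrow w$. Both claims pass to this limit.

(c) Lemma 2.2(b), applied to a maximizing sequence, gives an optimal time $\tau^*$. For any optimal $\tau$,
$$w(y)=\mathbb E^yR_\tau(f,g)\le\mathbb E^yR_\tau(f,w)\le w(y)<\infty .$$
Hence $w=g$ at $Y^\circ(\tau)$ on $\{\tau<\infty\}$. In particular $\theta\le\tau^*$.

By the optional section theorem ([7], IV.84) there are stopping times $\sigma_n$ such that $\mathbb P^y(\sigma_n=\infty,\ \theta<\infty)\le2^{-n}$ and, on $\{\sigma_n<\infty\}$, both $\sigma_n\le\theta+1/n$ and $w=g$ at $Y^\circ(\sigma_n)$. By (1),
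$$\Phi(\sigma_n\wedge\tau^*)=\mathbb E^yR_{\sigma_n\wedge\tau^*}(f,w)\ge\mathbb E^yR_{\tau^*}(f,w)=w(y).$$
Since $\sigma_n\wedge\tau^*\to\theta$ a.s., Lemma 2.2(a) shows that $\theta$ is optimal. ■

## 3. The Bellman equation

For $u\ge0$ define the **switching operator** and the **Bellman operator**
$$Mu(y)=\sup_{\xi\in\Gamma(y)}\{G(y,\xi)+u(\xi,z)\},\qquad \mathcal Gu=\mathcal S(F,Mu).$$
We set $Mu(y)=-1$ if $\Gamma(y)=\emptyset$. Since $\mathcal Gu\ge0$, a transaction is feasible wherever $\mathcal Gu=Mu$. The operators for the rewards $\varphi F,\varphi G$ are denoted by $M_\varphi,\mathcal G_\varphi$.

Maximizers will be chosen by the following theorem ([12], Theorem 18.18): a Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selector.

**LEMMA 3.1.** Let $F,G$ be bounded and let $u\ge0$ be bounded and u.s.c. Then $Mu$ and $\mathcal Gu$ are bounded and u.s.c., and $Mu$ has a Borel maximizer $I_u$ on $\{\Gamma\neq\emptyset\}$. If $u_n\downarrow u$ are bounded and u.s.c., then $\mathcal Gu_n\downarrow\mathcal Gu$.

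For general $F,G$ and $u\in\mathcal U_+$ we have $Mu\in\mathcal U$ and $\mathcal Gu\in\mathcal U_+$. Both operators commute with non-decreasing limits of $(F,G,u)$.

*Proof.* The graph of $\Gamma$ is closed, and $\xi\cdot s\le\eta\cdot s$ on it. Its part over a compact set is therefore compact. So $Mu$ is u.s.c., and the maximizers form a Borel set with compact sections, non-empty when $\Gamma(y)\ne\emptyset$.

If $\Gamma(y)\neq\emptyset$, the sets
$$\{\xi\in\Gamma(y):\ G(y,\xi)+u_n(\xi,z)\ge\lim_iMu_i(y)\}$$
are non-empty, compact and decreasing. Hence $Mu_n\downarrow Mu$. The remaining claims follow from Proposition 2.3, monotone convergence and interchange of suprema. ■

Denote the reward of the $k$-th period by
$$\rho_k=\int_{\tau_{k-1}}^{\tau_k}e^{-\alpha t}F(Y(t))\,dt+e^{-\alpha\tau_k}G(Y_k^-,N_k).$$
Since $Mu\le\mathcal Gu$, inequality (1) gives, for every strategy and $u\in\mathcal U_+$,
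$$\mathbb E^y\{\rho_k+e^{-\alpha\tau_k}u(Y_k)\,|\,\mathcal F_{\tau_{k-1}}\}\le e^{-\alpha\tau_{k-1}}\mathcal Gu(Y_{k-1}).\tag{2}$$
By a **$u$-step** we mean the choice
$$\tau_k=\inf\{t\ge\tau_{k-1}:\ \mathcal Gu=Mu\text{ at }(N_{k-1},Z(t))\},\qquad N_k=I_u(Y_k^-).\tag{3}$$
Given $\mathcal F_{\tau_{k-1}}$, the process $(N_{k-1},Z(\tau_{k-1}+t))$ has the law of $Y^\circ$ started at $Y_{k-1}$. For bounded $F,G$ and bounded u.s.c. $u$, Proposition 2.3(c) therefore shows that the $u$-step is feasible and gives equality in (2).

**LEMMA 3.2.** For $u\in\mathcal U_+$,
$$\mathcal G^nu(y)=\sup_{\Pi\in\mathcal A(y)}\mathbb E^y\Big\{\sum_{k\le n}\rho_k+e^{-\alpha\tau_n}u(Y_n)\Big\}.\tag{4}$$
Under NE we have $\mathcal G^n0\uparrow v$, $v\in\mathcal U_+$ and $v=\mathcal Gv$.

*Proof.* Iterating (2) shows that the right side of (4) is at most the left side. For bounded $F,G$ and bounded u.s.c. $u$, equality is attained by making the $k$-th transaction a $\mathcal G^{n-k}u$-step. The general case follows by non-decreasing approximation.

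Under NE, $J(\Pi)=\mathbb E^y\sum_k\rho_k$. Thus $\mathcal G^n0\uparrow v$, and Lemma 3.1 completes the proof. ■

Lower semicontinuity needs no integrability, but it does need a condition on transactions which leave nothing to consume.

**Assumption C.**

i) $F(0,z)\le F(\eta,z)$ for all $(\eta,z)\in E$.

ii) $G(y,0)=0$ whenever $h(y,0)=0$.

iii) If $h(y,\xi)=0$ and $\xi\ne0$, then $\xi$ is a limit of portfolios $\xi'$ with $h(y,\xi')>0$.

Condition i) is Assumption UF of [16]. Condition ii) holds if zero consumption earns nothing. Condition iii) holds if $h$ is strictly decreasing in each $\xi^i$, for example for fixed plus proportional costs with selling rates below one.

**PROPOSITION 3.3.** Under NE and C the function $v$ is l.s.c.

*Proof.* For l.s.c. $g\ge0$, the function $\mathcal S(F,g)$ is a non-decreasing limit of continuous functions, so it is l.s.c. This applies to $v^\circ=\mathcal S(F,0)$, the reward for never trading. Since $0\le v^\circ\le v$, we have $v=\sup_n\mathcal G^nv^\circ$. Each iterate equals $v^\circ$ at the points $(0,z)$, because $\Gamma(0,z)=\emptyset$.

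Suppose that an iterate $u$ is l.s.c. Then
$$v^\circ(y)\vee Mu(y)=v^\circ(y)\vee\sup_{\xi:\,h(y,\xi)>0}\{G(y,\xi)+u(\xi,z)\}.\tag{5}$$
Indeed, a portfolio $\xi\neq0$ with $h(y,\xi)=0$ can be approximated as in iii). If $h(y,0)=0$, then i) and ii) give $G(y,0)+u(0,z)=v^\circ(0,z)\le v^\circ(y)$. The right side of (5) is l.s.c., since the sets $\{y:h(y,\xi)>0\}$ are open.

Stopping to collect $v^\circ$ has the same expected reward as never stopping. Hence
$$\mathcal Gu=\mathcal S(F,v^\circ\vee Mu),\tag{6}$$
and $\mathcal Gu$ is l.s.c. Induction completes the proof. ■

The switching operator in [16] is $Mu(y)\vee u(0,z)$. Identity (6) holds also for $u=v$, so under i) the function $v$ satisfies that form of the Bellman equation as well.

**REMARK 3.4.** Neither ii) nor iii) can be omitted, even under all the hypotheses of Theorem 5.1 in [16]. Let $Z$ be constant.

For $d=1$, $c\equiv K$, $F\equiv0$ and $G\equiv1$ we get $v=\lfloor\eta s/K\rfloor$.

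For $d=2$ take $c=K+(\eta^2-\xi^2)^+s^2$, $F=(\eta^2\wedge1)e^{-\eta^1}$ and $G\equiv0$, where superscripts denote coordinates. Let $s=(1,1)$ and $\eta^2=1$. No transaction is feasible for $\eta^1<K$, so there $v=e^{-\eta^1}/\alpha$. At $\eta^1=K$ one can move to $(0,1)$, and $v=1/\alpha$.

## 4. Transaction moments and rewards with compact support

Assumption NE is in force in this section. Put
$$p_n(y)=\sup_{\Pi\in\mathcal A(y)}\mathbb E^ye^{-\alpha\tau_n}.$$
In [16] the convergence of $p_n$ is derived from NUM and a bound on the expected wealth. We obtain it by treating fast trading as a control problem of its own.

**PROPOSITION 4.1.** We have $p_n\to0$ uniformly on compact sets. For every strategy,
$$\mathbb E^y\{e^{-\alpha\tau_{k+n}}|\mathcal F_{\tau_k}\}\le e^{-\alpha\tau_k}p_n(Y_k).\tag{7}$$

*Proof.* Let $\mathcal G_0$ be the Bellman operator for zero rewards. By (4), $p_n=\mathcal G_0^n1$, and (7) follows from (2). The functions $p_n$ are u.s.c. and decrease to a u.s.c. function $p$. By Lemma 3.1, $p=\mathcal G_0p$.

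Repeat the $p$-step indefinitely. This gives an element of $\mathcal A(y)$, since the definition of a strategy places no restriction on $\lim_k\tau_k$. Equality in (2) yields
$$p(y)=\mathbb E^y\{e^{-\alpha\tau_n}p(Y_n)\}\le\mathbb E^ye^{-\alpha\tau_n}.$$
By NE, applied to this one strategy, the right side tends to zero. Thus $p\equiv0$. Dini's theorem for u.s.c. functions gives uniform convergence on compact sets. ■

**COROLLARY 4.2.** (a) For a compact $B$ and $T,\epsilon>0$ there is $j$ with the following property. For all $y\in B$ and $\Pi\in\mathcal A(y)$, with probability at least $1-\epsilon$, the set $D_j$ contains all $Y(t)$ with $t\le T$ and all $Y_k^-$ with $\tau_k\le T$.

(b) For a compact $D$ there is $n$ such that for all $y\in E$, $\Pi\in\mathcal A(y)$ and $i\ge1$,
$$\mathbb E^y\sum_{k\ge i}e^{-\alpha\tau_k}1_D(Y_k^-)\le2n\,p_i(y).$$

*Proof.* (a) Choose $n$ so that $\mathbb P^y(\tau_n\le T)\le e^{\alpha T}p_n(y)\le\epsilon/2$ on $B$. By Lemma 2.1(a), outside another event of probability at most $\epsilon/2$, the process $Z$ stays up to time $T$ in a fixed compact set. Let the prices on this set lie in $[a,b]$ with $a>0$. Each transaction multiplies the total number of shares by at most $b/a$, and there are fewer than $n$ of them.

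(b) The states reachable from $D$ by one transaction form a compact set. Choose $n$ with $p_n\le1/2$ on it. By (7),
$$\mathbb E^ye^{-\alpha\tau_k}1_D(Y_k^-)\le2\,\mathbb E^y\big(e^{-\alpha\tau_k}-e^{-\alpha\tau_{k+n}}\big).$$
The sum over $k\ge i$ telescopes and is at most $2n\,\mathbb E^ye^{-\alpha\tau_i}$. ■

**LEMMA 4.3.** The functions $v^j:=v_{1-\varphi_j}$ are bounded and u.s.c.

*Proof.* The corresponding rewards are bounded and vanish for $y\notin D_{j+1}$. By (4) and Corollary 4.2(b) there is a constant $L_j$ such that
$$0\le v^j-\mathcal G^i_{1-\varphi_j}0\le L_j\,p_i,\qquad i\ge0 .$$
The case $i=0$ gives boundedness. By Proposition 4.1 and Lemma 3.1, $v^j$ is a locally uniform limit of u.s.c. functions. ■

## 5. The optimal strategy for a general reward functional

A **weight** is a continuous non-decreasing function of $|y|$ with values in $[0,1]$. Tightness passes to all smaller rewards, so using this narrow class only strengthens the converses below.

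We shall use Simons' inequality ([18], Lemma 2) in the following form. Let $f_j$ be uniformly bounded functions on a set $\mathcal A$. Suppose that $\sum_j\lambda_jf_j$ attains its supremum whenever $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Then
$$\inf_{f\in\operatorname{conv}\{f_j\}}\ \sup_{\mathcal A}f\ \le\ \sup_{\mathcal A}\ \limsup_jf_j .$$
In particular, under this attainment hypothesis,
$$f_j\downarrow0\text{ pointwise}\quad\Longrightarrow\quad\sup_{\mathcal A}f_j\to0,\tag{8}$$
because every convex combination of $f_1,\dots,f_j$ dominates $f_j$.

**THEOREM 5.1.** Assume NE and fix $y\in E$. The following statements are equivalent.

(a) The problem is tight at $y$.

(b) For every weight $\varphi$ the value $v_\varphi(y)$ is finite and attained.

If they hold, an optimal strategy is
$$\tau_k=\inf\{t\ge\tau_{k-1}:\ v=Mv\text{ at }(N_{k-1},Z(t))\},\qquad N_k=I(Y_k^-),\tag{9}$$
where $I$ is a Borel maximizer for $Mv$ which does not depend on $y$. Moreover, $\mathcal G^nu(y)\to v(y)$ for every $u\in\mathcal U_+$ such that $u\le L(1+v)$ for some constant $L$.

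*Proof.* Let $E_0$ be the Borel set of points at which the problem is tight. From $J=J_{1-\varphi_j}+J_{\varphi_j}$ we obtain
$$v^j\le v\le v^j+r_j.\tag{10}$$
Hence $v$ is finite on $E_0$.

*Step 1: the moment of a transaction.* Put $b_j=(M_{\varphi_j}r_j)^+$. These functions decrease in $j$, and
$$0\le Mv-M_{1-\varphi_j}v^j\le b_j .$$
Since $r_j=\mathcal G_{\varphi_j}r_j\ge b_j$, inequality (1) gives
$$\sup_\tau\mathbb E^yR_\tau(\varphi_jF,b_j)\le r_j(y).\tag{11}$$
The function $M_{1-\varphi_j}v^j$ is bounded and u.s.c. by Lemmas 4.3 and 3.1. Thus $(F,Mv)$ is regular at every $y\in E_0$. By Proposition 2.3(c), the entry time $\theta$ of $Y^\circ$ into $\{v=Mv\}$ is optimal, and $\Gamma(Y^\circ(\theta))\ne\emptyset$ on $\{\theta<\infty\}$.

*Step 2: the new portfolio.* Consider the Borel set $E_1=\{\Gamma\ne\emptyset,\ b_j\to0\}$. For $y\in E_0$, inequality (11) implies $Y^\circ(\theta)\in E_1$ a.s. on $\{\theta<\infty\}$.

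Let $y'=(\eta',z')\in E_1$. On $\Gamma(y')$ the function $G(y',\cdot)+v(\cdot,z')$ differs by at most $b_j(y')$ from the u.s.c. function
$$(1-\varphi_j(y'))G(y',\cdot)+v^j(\cdot,z').$$
It is therefore u.s.c., and its maximizers form a non-empty compact set. The selection theorem gives a Borel maximizer $I$ on $E_1$. Furthermore $r_j(I(y'),z')\le b_j(y')\to0$, so the new state belongs to $E_0$.

Consequently, from any $y\in E_0$ the strategy (9) is well defined and gives equality in (2) with $u=v$. Hence
$$v(y)=\mathbb E^y\Big\{\sum_{k\le n}\rho_k+e^{-\alpha\tau_n}v(Y_n)\Big\}.\tag{12}$$

*Step 3: the remainder.* Apply (4) to $r_j=\mathcal G^n_{\varphi_j}r_j$ and use (10). For every strategy,
$$\mathbb E^ye^{-\alpha\tau_n}v(Y_n)\le\|v^j\|_\infty\,p_n(y)+r_j(y).\tag{13}$$
Let $n\to\infty$ and then $j\to\infty$. By (12), the strategy (9) is optimal. Since the weighted problems are also tight at $y$, this proves that (a) implies (b). From (4) and (13) we also get
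$$|\mathcal G^nu(y)-v(y)|\le(L+1)\big((1+\|v^j\|_\infty)\,p_n(y)+r_j(y)\big),\tag{14}$$
which gives the last assertion.

*Step 4: the converse.* Assume (b), and put $f_j=J_{\varphi_j}$ on $\mathcal A(y)$. These functions are bounded by $v(y)<\infty$. They decrease to zero by dominated convergence. Each countable convex combination of them equals $J_\varphi$ for the weight $\varphi=\sum_j\lambda_j\varphi_j$, so it attains its supremum. By (8), $r_j(y)\to0$. ■

**THEOREM 5.2.** Assume NE. The following statements are equivalent.

(a) Assumption T holds.

(b) For every weight $\varphi$ the function $v_\varphi$ is finite and u.s.c., and is attained at every point.

(c) There is a continuous $\psi\ge1$, with $\psi(y)\to\infty$ as $|y|\to\infty$, such that $v_\psi$ is locally bounded.

If they hold, (9) is optimal from every point. For every u.s.c. $u$ with $0\le u\le L(1+v)$ for some $L$, the iterates $\mathcal G^nu$ converge to $v$ uniformly on compact sets. In particular, $v$ is the only solution of $u=\mathcal Gu$ in this class. Under Assumption C, "u.s.c." in (b) may be replaced by "continuous".

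*Proof.* Under T, (10) shows that $v$ is a locally uniform limit of bounded u.s.c. functions. The same holds for each $v_\varphi$, and Theorem 5.1 gives (b). Under (b), the functions $r_j$ are u.s.c. and decrease to zero by Theorem 5.1. Dini's theorem gives T.

Assume T. Choose $j_i\ge i$ with $r_{j_i}\le2^{-i}$ on $D_i$, and put $\psi=1+\sum_{i\ge1}\varphi_{j_i}$. This sum is locally finite and tends to infinity with $|y|$. On $D_n$ we have $v_\psi\le(n+1)v+1$, which proves (c). Conversely, (c) implies T because $r_j\le v_\psi/\inf_{|y|\ge j}\psi(y)$.

Convergence and uniqueness follow from (14). Assumption C is preserved under multiplication by a weight, so the last claim follows from Proposition 3.3. ■

The next result shows that the hypotheses of [16] are a special case.

**COROLLARY 5.3.** Assume NE and NFL2. Then T holds if $G\equiv0$. It also holds if every point has a neighbourhood $B$ with $\sum_k\sup_Bp_k<\infty$. In particular, T holds for bounded $F$ and $G\equiv0$, and under the hypotheses of Theorem 5.1 in [16].

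*Proof.* On a small compact neighbourhood $B$, NFL2 and Hölder's inequality give
$$J_{\varphi_j}(\Pi)\le L\Big(\mathbb E^y\int_0^\infty e^{-\alpha t}\varphi_j(Y(t))\,dt+\sum_{k\ge1}\mathbb E^ye^{-\alpha\tau_k}\varphi_j(Y_k^-)\Big)^{1-1/\kappa}.$$
The series can be omitted if $G\equiv0$. By Corollary 4.2(a), each expectation tends to zero as $j\to\infty$, uniformly in $y\in B$ and $\Pi$. The $k$-th term is at most $\sup_Bp_k$, so dominated convergence applies. Finally, Lemma 4.3 in [16] states that NUM and NFL1 imply the required summability. ■

Thus NE alone suffices for bounded $F$ and $G\equiv0$. It is also necessary for the costs considered in [16]. These have the form $c=K+\tilde c$ with $\tilde c\ge0$, and for some $\beta>0$ and all $\gamma\in[0,\infty)^d$ they satisfy
$$\begin{gathered}\tilde c(\eta,\xi+\gamma,s)\le\tilde c(\eta,\xi,s)+\beta\,\gamma\cdot s,\\ \tilde c(\eta+\gamma,\xi+\gamma,s)\le\tilde c(\eta,\xi,s),\qquad \tilde c(2\eta,2\xi,s)\le2\tilde c(\eta,\xi,s).\end{gathered}\tag{15}$$

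**PROPOSITION 5.4.** Suppose that (15) holds and NE fails. Then there is a bounded, continuous, non-decreasing $U\ge0$ such that the problem with $F=U(\eta\cdot s)$ and $G\equiv0$ has no optimal strategy from some initial point.

*Proof.* Take $\Pi\in\mathcal A(\eta,z)$ and $T$ such that $A=\{\lim_k\tau_k\le T\}$ has positive probability. We use the doubling construction of [16], Proposition 2.1. With $e_1$ the first unit vector, put
$$\tilde N_k=2N_k+\gamma_ke_1,\qquad \gamma_k=\sum_{i=1}^k\frac{K}{(1+\beta)S^1(\tau_i)} .$$
By (15), the change from $\tilde N_{k-1}$ to $\tilde N_k$ leaves at least $2C_k$ for consumption. So this is a strategy from $(2\eta,z)$. On $A$ we have $\gamma_k\to\infty$.

Let $f_j$ be the reward functional on $\mathcal A(2\eta,z)$ for $U_j(a)=1\wedge(a-j)^+$. Then $f_j\downarrow0$ pointwise. Stop the doubled strategy after $k$ transactions and let $k\to\infty$. This gives $\sup f_j\ge\mathbb P^z(A)e^{-\alpha T}/\alpha$ for every $j$. By (8), the supremum is not attained for some $U=\sum_j\lambda_jU_j$. ■

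## 6. Examples

Subsection 6a gives tools for checking NE and T. They are applied to diffusion prices in Subsection 6b. In Subsection 6c tightness is deduced from the growth of the value function.

### 6a. General price processes

**LEMMA 6.1.** Assumption NE holds if $S$ is a semimartingale under each initial law. It also holds if $c(\eta,\xi,s)\ge K+\lambda\sum_i|\eta^i-\xi^i|s^i$ for some $\lambda>0$.

*Proof.* In the first case put $\pi^i(t)=N_k^iS^i(t-)/(N_k\cdot S(t-))$ on $(\tau_k,\tau_{k+1}]$ when $N_k\neq0$. Put $\pi(t)=e_1$ at all other times. This is a predictable process with values in the unit simplex. Let
$$V=\mathcal E\Big(\sum_i\int\frac{\pi^i(t)}{S^i(t-)}\,dS^i(t)\Big).$$
The jumps of the exponent exceed $-1$, so $V$ is positive and càdlàg. Between transactions the wealth solves the same linear equation as $V$. The $k$-th transaction lowers it by at least $K+C_k$. Therefore
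$$\frac{N_k\cdot S(t)}{V(t)}+\sum_{i=1}^k\frac{K+C_i}{V(\tau_i)}\le\eta\cdot s,\qquad \tau_k\le t\le\tau_{k+1}.\tag{16}$$
As the paths of $V$ are locally bounded, NE follows.

In the second case, suppose that $(\tau_k)$ is bounded on some path. Then $S(\tau_k)$ converges to some $s_*\in(0,\infty)^d$. For large $k$ we have $|s_*^i-S^i(\tau_k)|\le\lambda S^i(\tau_k)$ for all $i$, and hence $(N_{k-1}-N_k)\cdot s_*\ge K$. This contradicts $N_k\cdot s_*\ge0$. ■

Let $Q(T)$ be the discounted reward collected on $[0,T]$.

**LEMMA 6.2.** Assume NE. Suppose that the following two conditions hold uniformly in $\Pi\in\mathcal A(y)$ and in $y$ from any compact set:

i) for each $T$, the variables $Q(T)$ are uniformly integrable;

ii) the expected discounted reward collected after $T$ tends to zero as $T\to\infty$.

Then T holds.

*Proof.* Let $A$ be the event in Corollary 4.2(a). Since $\varphi_j=0$ on $D_j$, the value $J_{\varphi_j}(\Pi)$ is at most $\mathbb E^y\{Q(T)1_{A^c}\}$ plus the expected reward after $T$. Choose first $T$ large and then $\epsilon$ small. ■

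### 6b. Diffusion prices driven by economic factors

Let $Z$ be a Feller process with
$$\frac{dS^i(t)}{S^i(t)}=\mu^i(X(t))\,dt+\sigma^i(X(t))\cdot dW(t),$$
where $W$ is a Brownian motion and the coefficients are Borel and locally bounded. Assumption NE holds by Lemma 6.1. We consider rewards such that, for some $q\ge1$,
$$F(y)\le L(1+\eta\cdot s)^q,\qquad G(y,\xi)\le L(1+h(y,\xi))^q.\tag{17}$$

**THEOREM 6.3.** Let $\mu^i,\sigma^i$ be bounded and let (17) hold. Let $\alpha^*$ be the infimum of the discount rates for which the value function is locally bounded. Then $\alpha^*<\infty$. Assumption T holds for $\alpha>\alpha^*$ and fails for $0<\alpha<\alpha^*$.

*Proof.* By (16), the undiscounted reward on $[0,T]$ is at most
$$L'(1+T)\big(1+\eta\cdot s\,\sup_{t\le T}V(t)\big)^q .$$
By Doob's inequality, each moment of $\sup_{t\le T}V(t)$ grows at most exponentially in $T$, uniformly in $\pi$. This gives $\alpha^*<\infty$ and condition i) of Lemma 6.2.

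If $\alpha^*<\alpha'<\alpha$, the expected reward after $T$ is at most $e^{-(\alpha-\alpha')T}$ times the value for the rate $\alpha'$. This gives ii). Finally, T implies that $v$ is locally bounded, so it fails for $\alpha<\alpha^*$. ■

At $\alpha=\alpha^*$ an optimal strategy need not exist. Take $d=m=1$, $X(t)=x+t$, $\mu(x)=1+(1+x^2)^{-1}$, $\sigma=0$, $c\equiv K$, $F\equiv0$ and $G=h$. Then $\alpha^*=1$. For $\alpha=1$ and $\eta>0$, every strategy earns less than $\eta s\exp(\pi/2-\arctan x)$. This bound is approached by selling everything at a late time.

We now allow unbounded volatility.

**THEOREM 6.4.** Let (17) hold with $q=1$, and let $\mu^i\le\bar\mu<\alpha$ for all $i$. Then T holds in each of the following cases.

(a) The functions $\sigma^i$ are bounded.

(b) The factor satisfies $dX=b(X)dt+a(X)dW$, with locally bounded coefficients and generator $\mathcal L$. There are a constant $L_0\ge0$ and a $C^2$ function $\ell\ge1$, tending to infinity at infinity, such that
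$$\mathcal L\ell+\nabla\ell\cdot a\sigma^i\le L_0\,\ell,\qquad i=1,\dots,d.$$

*Proof.* Put $\delta=\alpha-\bar\mu$, $w=1+\eta\cdot s$ and $\Lambda=\mathcal E\big(\int\sum_i\pi^i\sigma^i(X)\cdot dW\big)$. Then $\Lambda$ is a positive supermartingale and $e^{-\alpha t}V(t)\le e^{-\delta t}\Lambda(t)$. By (16), the adapted increasing process
$$A(t)=1-e^{-\delta t/2}+\sum_{k\ge1:\ \tau_k\le t}\frac{K+C_k}{wV(\tau_k)},\qquad A(0-)=0,$$
is bounded by $2$. By (16) and (17),
$$dQ(t)\le Le^{-\alpha t}dt+L'we^{-\delta t/2}\Lambda(t)\,dA(t).\tag{18}$$
Let $\zeta_u=\inf\{t:A(t)\ge u\}$. For any stopping time $\theta$, optional sampling gives
$$\mathbb E^y\int_{[\theta,\infty)}\Lambda\,dA=\int_0^2\mathbb E^y\{\Lambda(\zeta_u)1_{\{\theta\le\zeta_u<\infty\}}\}\,du\le2\,\mathbb E^y\{\Lambda(\theta)1_{\{\theta<\infty\}}\}.\tag{19}$$
Together with (18), the choice $\theta=0$ proves ii) of Lemma 6.2.

In case (a) put $\theta_n=\infty$. In case (b) put $\theta_n=\inf\{t:\|X(t)\|\ge n\}$. In that case Itô's formula shows that $e^{-L_0t}\Lambda(t)\ell(X(t))$ is a supermartingale, so
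$$\mathbb E^y\{\Lambda(\theta_n)1_{\{\theta_n\le T\}}\}\le\frac{e^{L_0T}\ell(x)}{\inf_{\|x'\|\ge n}\ell(x')}\to0 .$$
In both cases (18) gives
$$Q(T)\le\frac L\alpha+2L'w\sup_{t\le T\wedge\theta_n}\Lambda(t)+L'w\,1_{\{\theta_n\le T\}}\int_{[\theta_n,\infty)}\Lambda\,dA .$$
For fixed $n$ the second term is bounded in $L^2$. Apply (19) with $\theta=\theta_n$ on $\{\theta_n\le T\}$ and $\theta=\infty$ elsewhere. It shows that the mean of the third term tends to zero as $n\to\infty$. Both estimates are uniform in $\Pi$ and locally uniform in $y$. This proves i). ■

For example, consider a model of Scott's type [17]:
$$dS^1=rS^1dt,\qquad \frac{dS^2}{S^2}=\mu\,dt+e^{X}\big(\rho\,dW^1+\sqrt{1-\rho^2}\,dW^2\big),\qquad dX=-X\,dt+dW^1,$$
with $-1\le\rho\le0$. The solution is continuous in probability in its initial point. It leaves compact sets in probability when that point tends to infinity. So it is a Feller process. Case (b) applies with $\ell(x)=1+x^2$. Hence T holds for rewards of linear growth whenever $\alpha>\max(r,\mu,0)$.

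For $\rho=0$, $\kappa>1$ and $t>0$,
$$\mathbb E\Big(\frac{S^2(t)}{S^2(0)}\Big)^\kappa=e^{\kappa\mu t}\,\mathbb E\exp\Big(\frac{\kappa(\kappa-1)}2\int_0^te^{2X(u)}du\Big)=\infty ,$$
because by Jensen's inequality the integral dominates a lognormal variable. Thus NFL1 fails for every $\alpha$, and so does NFL2 for $F=\eta\cdot s$. If $r<0$, NUM fails too.

Theorem 6.18 in [16] is stated for $\alpha>\frac12\max_i(\sup\|\sigma^i\|^2+\sup\mu^i)$. That range is too large. For one riskless asset with rate $r$, $G=h$ and $r/2<\alpha<r$, the value of every non-zero portfolio is infinite.

### 6c. Value functions of sublinear growth

The next proof adapts an argument of Kramkov and Schachermayer [14] for frictionless markets. With fixed costs strategies cannot be averaged, but they can still be added.

**THEOREM 6.5.** Assume NE and $G\equiv0$. Let $F$ be non-decreasing in each $\eta^i$, and let $c(\eta+\gamma,\xi+\gamma,s)\le c(\eta,\xi,s)$ for $\gamma\in[0,\infty)^d$. If
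$$\liminf_{n\to\infty}\frac{v(n\eta,z)}n=0,$$
then the problem is tight at $y=(\eta,z)$, and (9) is optimal from $y$.

*Proof.* Take $n$ strategies from $\mathcal A(y)$, with state processes $Y^1,\dots,Y^n$. Execute all their transactions in chronological order, breaking ties by the index of the strategy. By the assumption on $c$, this is a strategy from $(n\eta,z)$, and its holdings are the sum of theirs. With $\nu=\mathbb P^y\otimes e^{-\alpha t}dt$ we get
$$v(n\eta,z)\ge\int\max_{i\le n}F(Y^i)\,d\nu.\tag{20}$$
In particular $v(y)<\infty$, so $F(Y)$ is $\nu$-integrable for every strategy.

Suppose that $r_j(y)>\epsilon>0$ for all $j$. By Corollary 4.2(a), $\sup_\Pi\nu(|Y|>j)\to0$. We can therefore choose successively strategies and sets $A_k=\{|Y^k|>j_k\}$ such that
$$\int_{A_k}F(Y^k)\,d\nu>\epsilon,\qquad\int_{A_k}F(Y^i)\,d\nu\le2^{-k}\epsilon\quad\text{for }i<k .$$
The sets $A_i\setminus\bigcup_{k>i}A_k$ are disjoint, and the integral of $F(Y^i)$ over the $i$-th of them is at least $\epsilon/2$. By (20), $v(n\eta,z)\ge n\epsilon/2$ for all $n$, a contradiction. ■

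The growth condition holds if $F$ is homogeneous in $\eta$ of degree $p\in(0,1)$ and the problem with $c\equiv0$ has a finite value at $y$. Indeed, dividing a strategy by $n$ shows that $v(n\eta,z)$ is at most $n^p$ times that value.

Linear growth of $v$ is not enough, even for such $F$. Let $S^1$ be constant, $S^2(t)=S^2(0)e^{-t}$, $X(t)=x+t$ and $c\equiv K$. Take
$$F=e^{\alpha x}b(x)\sqrt H,$$
where $H$ is the value of the holding in the second asset and $b:\mathbb R\to(0,1)$ is continuous and strictly increasing.

From initial wealth $w$ there are at most $w/K$ transactions, and $\int_0^\infty H\,dt\le w$. Between transactions $H$ decays at rate one, so on each such interval $\int\sqrt H\,dt\le2(\int H\,dt)^{1/2}$. By the Schwarz inequality,
$$v\le2e^{\alpha x}\sqrt{w(1+w/K)} .$$
Thus $v(n\eta,z)=O(n)$. Now start with wealth $w>K$ held entirely in the first asset. The value is positive. Any strategy with a positive reward is strictly improved by making the same monetary transactions one unit of time later. Hence no optimal strategy exists.
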